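# A SMOOTHING TRUST REGION METHOD WITH ADAPTIVE EXPONENTS FOR LCPS BEYOND THE OPTIMIZED HANDICAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponent $p$ of the smoothed generalized Fischer-Burmeister function determines the curve that replaces each complementarity condition. We propose a trust region method for the linear complementarity problem that reshapes these curves whenever a trial step is rejected. For a sufficient matrix $M$ and integer data, it finds an exact solution or shows that none exists. The number of real operations is at most a new condition number $\eta(M)$ times a polynomial in the input length, and $\eta(M)$ need not be known. We prove $\eta(M)\le\sqrt{1+\hat\kappa^*(M)}$, where $\hat\kappa^*$ is the optimized handicap that governs the previous bounds, and we give P-matrices with $\eta\le4$ and exponentially large $\hat\kappa^*$. There are also P-matrices with exponentially large $\eta$. Finally, if $p$ is fixed and $M$ is accretive in $\ell_p$, then Newton's method, started near the limiting path $x_i^{p-1}(Mx+q)_i=\mu^p$, halves $\mu$ in $O(n^{1/p})$ steps.

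*Mathematics subject classification:* 90C33, 90C51, 90C60.

*Key words:* Linear complementarity problem, Smoothing method, Trust region method, Sufficient matrix, Handicap, Complexity.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x\in R^n$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0. \tag{1.1}$$

Smoothing methods replace each scalar condition in (1.1) by an equation with a parameter $\mu>0$. Wang, Ma and Li [1] built a trust region method on the function

$$\phi_\mu(a,b)=\|(a,b,\mu)\|_p-a-b,\qquad 1<p<\infty .$$

They studied its convergence, and observed in experiments that a larger $p$ tends to save iterations. Two questions remain. How should the exponent be chosen for a given problem, and can a good choice give better complexity bounds than $p=2$?

The zero set of $\phi_\mu$ consists of the $a,b>0$ with $(a+b)^p-a^p-b^p=\mu^p$. It therefore has the form

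$$\log a+f(\log(b/a))=\log\mu, \tag{1.2}$$

where the slope of $f$ tends to $1/p$ at $-\infty$ and to $1-1/p$ at $+\infty$. For $p=2$ the slope is $1/2$ everywhere, and (1.2) describes the central path.

For that path much is known. The *handicap* $\hat\kappa(M)$ is the least $\kappa\ge0$ such that

$$z^TMz+4\kappa\sum_i\max\{0,z_i(Mz)_i\}\ge0\qquad\text{for all }z\in R^n. \tag{1.3}$$

It is finite exactly for the sufficient matrices [2], which include all P-matrices. Kojima, Megiddo, Noma and Yoshise [3] proved an iteration bound linear in $1+\hat\kappa(M)$. E.-Nagy and Végh [4] replaced $\hat\kappa(M)$ by the *optimized handicap* $\hat\kappa^*(M)$, the infimum of $\hat\kappa(EM)$ over positive diagonal $E$. Ma, Végh and Vladu [5] reduced the dependence to $\sqrt{1+\hat\kappa(M)}$, and hence to $\sqrt{1+\hat\kappa^*(M)}$. To our knowledge, this is the best published dependence for general sufficient matrices. For a polynomial smoothing Newton method in symmetric cone programming, see [6].

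Rescaling the rows of $M$ translates the graph of $f$ but leaves its slope equal to $1/2$. We let the slope vary, both with the coordinate and along the curve. Call a function $g:R\to R$ a *shape* if it is nondecreasing and 1-Lipschitz. For a positive diagonal matrix $D$, put

$$K(D):=(M+D)^{-1}D .$$

Define $\eta(M)$ as the infimum of the numbers $h\ge1$ for which there are shapes $g_1,\dots,g_n$ with

$$|K_{ij}(D)|\,\exp\big(g_i(\log D_i)-g_j(\log D_j)\big)\le h\qquad\text{for all }D\text{ and all }i\ne j. \tag{1.4}$$

Our results are the following.

- For sufficient $M$ and integer data, (1.1) is solved or shown to be unsolvable in $\eta(M)\cdot\mathrm{poly}(L)$ operations, where $L$ measures the input length (Theorems 4.1 and 4.2). Neither the shapes nor $\eta(M)$ are given to the algorithm.- We always have $\eta(M)\le\sqrt{1+\hat\kappa^*(M)}$ (Lemma 2.1). So, up to a polynomial in $L$, the bound is never worse than that of [4, 5]. It can be exponentially better, even when compared with our own bound for the best fixed exponent and the best scaling (Example 2).
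- For fixed $p$ and $\ell_p$-accretive $M$, Newton's method halves $\mu$ along the path of slope $1/p$ in $O(n^{1/p})$ steps from a centered point (Theorem 5.1). The case $p=2$ is the classical $O(\sqrt n)$ bound for monotone problems.

We count operations on real numbers, including $\log$, $\exp$ and rounding. The polynomial in the first result has high degree, and we have not tried to lower it. The result does not give a polynomial bound for all P-matrices (Example 3).

Three ideas are borrowed. E.-Nagy and Végh [4] use a failed run to improve the scaling, by cutting planes. Ma, Végh and Vladu [5] control Newton corrections by Rump's theorem on cycle products. Starting by following an auxiliary path backwards is a standard interior point device [7].

Section 2 collects the properties of $\eta$ and of the curves (1.2). The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 treats a fixed exponent, Section 6 contains the examples, and Section 7 concludes.

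**Notation.** We write $N=\{1,\dots,n\}$, $\bar B=N\setminus B$, $t^\pm=\max\{\pm t,0\}$ and $p'=p/(p-1)$. The symbol $\|\cdot\|$ is the maximum norm, and logarithms are natural. Products, quotients and powers of vectors are componentwise, as are absolute values of vectors and matrices. We put $X=\mathrm{diag}(x)$, and $D$ always denotes a positive diagonal matrix with entries $D_i$. For integer data, $L$ is the least integer with

$$L\ge n+4,\qquad \prod_{i}\Big(1+|q_i|+\sum_j|M_{ij}|\Big)\le e^L .$$

Every minor of $(M,q)$ is then at most $e^L$ in absolute value.

## 2. Reformulation and Preliminaries

A P-matrix has positive principal minors, and a $P_0$-matrix has nonnegative ones. Sufficient matrices are $P_0$, and $M+D$ is a P-matrix whenever $M$ is $P_0$ [8]. For such $M$ and $1<p<\infty$, define

$$h_p(M):=\sup_D\|D^{1/p}(M+D)^{-1}D^{1/p'}\|_{p}.$$

Letting $D\to\infty$ shows $h_p\ge1$. By [5, Theorem 1.1], every sufficient matrix satisfies

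$$h_2(M)^2=1+\frac{\hat\kappa(M)^2}{1/4+\hat\kappa(M)}\le1+\hat\kappa(M). \tag{2.1}$$

With $D^S=\prod_{k\in S}D_k$ and $i\ne j$, expansion of determinants gives

$$\det(M+D)=\sum_{S\subseteq N}\det(M_{\bar S\bar S})D^S,\qquad K_{ij}(D)\det(M+D)=\sum_{S\ni j,\ S\not\ni i}c_SD^S. \tag{2.2}$$

Here $c_S$ is, up to sign, the minor of $M$ with rows $\bar S$ and columns $(\bar S\setminus\{i\})\cup\{j\}$.

**Lemma 2.1.** *Let $M$ be a $P_0$-matrix.*

(i) *For positive diagonal $E_1,E_2$ and $\epsilon>0$, we have $\eta(E_1ME_2)=\eta(M^T)=\eta(M)$ and $\eta(M+\epsilon I)\le\eta(M)$.*

(ii) *$\eta(M)\le h_p(M)$ for every $p$. If $M$ is sufficient, then $\eta(M)\le\sqrt{1+\hat\kappa^*(M)}$.*

(iii) *If $M$ is a P-matrix, then $\eta(M)\le\chi(M)$, where $\chi(M)$ is the maximum of $1$ and the absolute values of the entries of all matrices $M_{BB}^{-1}M_{B\bar B}$.*

*Proof.* (i) Let the shapes $g_i$ satisfy (1.4). For the three new matrices, the counterparts of $K(D)$ are

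$$E_2^{-1}K(E_1^{-1}DE_2^{-1})E_2,\qquad D^{-1}K(D)^TD,\qquad K(D+\epsilon I)\,D(D+\epsilon I)^{-1}. \tag{2.3}$$

They satisfy (1.4) with the same $h$ and the respective shapes

$$g_i\big(t-\log(E_1E_2)_i\big)+\log(E_2)_i,\qquad t-g_i(t),\qquad g_i(\log(e^t+\epsilon)).$$

The first two operations are invertible, which gives equality.

(ii) For $g_i(t)=t/p$, the left side of (1.4) is the absolute value of an entry of $D^{1/p}(M+D)^{-1}D^{1/p'}$. The second claim follows from (i) and (2.1).

(iii) By (2.2), $K_{ij}(D)$ is a convex combination of $0$ and the numbers $c_S/\det M_{\bar S\bar S}$. By Cramer's rule these are, up to sign, entries of $M_{BB}^{-1}M_{B\bar B}$ with $B=\bar S$. Take $g_i=0$. □

We need the following theorem of Rump [9, 10]; see also [5, Theorem 2.10]. Suppose that, for every diagonal $\Sigma$ with entries $\pm1$, all real eigenvalues of $\Sigma A$ lie in $[-1,1]$. Then, for distinct $i_1,\dots,i_k$,

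$$|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}|\le(3+2\sqrt2)^k\le6^k. \tag{2.4}$$

**Lemma 2.2.** *Let $M$ be an integer P-matrix.*

(i) *The matrix $K=K(D)$ satisfies (2.4), $0<K_{ii}<1$ and $|K_{ij}|\le e^L$.*

(ii) *For arbitrary shapes, $i\ne j$ and $\tau_k=\log D_k$,*

$$\log|K_{ij}(D)|+g_i(\tau_i)-g_j(\tau_j)\le L+g_i(0)-g_j(0). \tag{2.5}$$

*In particular, $\eta(M)\le e^L$.*

(iii) *If $h>\eta(M)$, then (1.4) holds for some shapes $g_i^*$ with $-nL\le g_i^*(0)\le0$.*

*Proof.* (i) Suppose $\Sigma Ky=\lambda y$ with $y\ne0$ and $|\lambda|>1$. Then $z=Ky\neq0$ satisfies $(M+D(I-\Sigma/\lambda))z=0$, which is impossible. Hence (2.4) holds, as in [5]. The number $K_{ii}$ is the share of the terms with $i\in S$ in the first sum of (2.2), so it lies in $(0,1)$. All principal minors of $M$ are at least $1$, so (2.2) gives

$$|K_{ij}|\le \frac{e^L}{(1+D_i)(1+1/D_j)}\qquad(i\ne j).$$

(ii) Combine this bound with $g_i(\tau_i)-g_i(0)\le\tau_i^+\le\log(1+D_i)$ and $g_j(0)-g_j(\tau_j)\le\tau_j^-\le\log(1+1/D_j)$.

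(iii) Take shapes $g_i$ satisfying (1.4), and put

$$a_{ij}:=\sup_D\big[\log|K_{ij}(D)|+g_i(\tau_i)-g_i(0)-g_j(\tau_j)+g_j(0)\big]-\log h .$$

By (ii), $a_{ij}\in[-\infty,L]$. The shapes $g_i-g_i(0)+y_i$ satisfy (1.4) if and only if $y_i+a_{ij}\le y_j$ for all $i\ne j$. This system has the solution $y_i=g_i(0)$, so the weights $a_{ij}$ have no positive cycle. Let $-y_i$ be the largest weight of a path starting at $i$, the empty path included. This is another solution, and $-nL\le y_i\le0$. □

Now let $f_1,\dots,f_n$ be $C^1$ functions with $\delta\le f_i'\le1-\delta$, where $\delta>0$. Write $\nu=\log\mu$. For a vector $\bar q$ and a point $x>0$ with $s:=Mx+\bar q>0$, put

$$t_i:=\log(s_i/x_i),\qquad \theta_i:=f_i'(t_i),\qquad r_i:=\log x_i+f_i(t_i)-\nu. \tag{2.6}$$

The smoothed problem is $r=0$. A step from $(x,s)$ to $(x(1+u),s(1+v))$ will be computed from a system

$$au+bv=-w,\qquad sv=M(xu), \tag{2.7}$$

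with vectors $a,b>0$. Newton's method is the case $a=1-\theta$, $b=\theta$, $w=r$. Multiplying the first equation by $s/b$ shows that the unique solution is

$$u=-X^{-1}K(D)X(w/a),\qquad v=-(w+au)/b,\qquad D_i=\frac{a_is_i}{b_ix_i}. \tag{2.8}$$

For $B\subseteq N$, the *basic solution of $B$* is the solution of $s=Mx+q$, $s_B=0$, $x_{\bar B}=0$.

**Lemma 2.3.** *Let $M$ be an integer P-matrix and $q$ an integer vector. Suppose that $\|\bar q\|\le e^Q$ and $|r_i-f_i(0)|\le\alpha$ for all $i$.*

(i) *We have $|t_i|\le\delta^{-1}\big(2\alpha+2L+(Q-\nu)^+\big)$. Both $\log x_i$ and $\log s_i$ are within $\alpha+|t_i|$ of $\nu$.*

(ii) *If $\bar q=q$ and $\nu\le-\alpha-3L$, then the basic solution of $B=\{i:s_i<x_i\}$ solves (1.1).*

*Proof.* By the mean value theorem, $m_i:=\nu+r_i-f_i(0)$ is a convex combination of $\log x_i$ and $\log s_i$ with both weights at least $\delta$. This proves the second claim of (i). It also shows that the variables $s_B$ and $x_{\bar B}$ are at most $e^{\nu+\alpha}$.

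By Cramer's rule, the other variables are linear in $s_B$, $x_{\bar B}$ and $\bar q$, with coefficients at most $e^L$ in absolute value. So every variable is at most

$$ne^L(e^{\nu+\alpha}+e^Q)\le\exp\big(\nu+\alpha+2L+(Q-\nu)^+\big).$$

Since $\delta|t_i|\le\log\max\{x_i,s_i\}-m_i$, part (i) follows.

In (ii), each component of the basic solution is within $ne^{L+\nu+\alpha}<e^{-L}$ of a positive number. A negative component would be at most $-1/\det M_{BB}\le-e^{-L}$. Hence there is none. □

## 3. Algorithm

In this section, and up to Theorem 4.1, $M$ is an integer P-matrix and $q$ is an integer vector. The algorithm keeps a guess $h$ for $\eta(M)$ and piecewise linear shapes $g_i$. Put

$$\delta:=\frac1{2L},\qquad \Delta:=\frac1{400nL^2},\qquad \beta:=\frac1{10^8n^2L^6h},$$

$$f_i(t):=\delta t+(1-2\delta)\int_{-1/2}^{1/2}g_i(t+y)\,dy. \tag{3.1}$$

Then $\delta\le f_i'\le1-\delta$. The difference of two shapes is 1-Lipschitz, so $f_i'$ is 1-Lipschitz.

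The trust region is $\max\{\|u\|,\|v\|\}\le\Delta$. Let $\tilde u_i,\tilde v_i$ be the projections of $u_i,v_i$ onto $[-\Delta,\Delta]$, and define

$$R_i(u,v):=\log(1+\tilde u_i)+f_i\Big(t_i+\log\frac{1+\tilde v_i}{1+\tilde u_i}\Big)-f_i(t_i)-(1-\theta_i)\tilde u_i-\theta_i\tilde v_i .$$

Inside the trust region, $R$ is the error of the linear model of $r$. Its partial derivatives there are at most $3\Delta/(1-\Delta)\le4\Delta$ in absolute value. Hence $R(0,0)=0$ and, for all arguments,

$$|R(u,v)-R(u',v')|\le4\Delta\,(|u-u'|+|v-v'|). \tag{3.2}$$

**Algorithm 3.1.**

**Step 0** *(Initialization).* Set $h:=2$ and $g_i(t):=t^+$ for all $i$.

**Step 1** *(New pass).* Form $\beta$ and the $f_i$. Set $\nu:=0$, $x_i:=e^{-f_i(0)}$, $\bar q:=x-Mx$ and $\varsigma:=1$.

**Step 2** *(Trial step).* Compute $s,t,\theta,r$ from (2.6), and set $y:=0$. Solve (2.7) with $a=1-\theta$, $b=\theta$ and $w=r+y$. While $\|R(u,v)-y\|>\beta/4$, set $y:=R(u,v)$ and solve again.

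**Step 3** *(Acceptance).* If $\max\{\|u\|,\|v\|\}>\Delta$, go to Step 4. Otherwise set $x:=x(1+u)$ and do the following.

- 3.1. If $\nu=-5nL$, STOP and return the basic solution of $B=\{i:(Mx+q)_i<x_i\}$.
- 3.2. If $\nu=20nL^2$, set $\bar q:=q$ and $\varsigma:=-1$.
- 3.3. Set $\nu:=\nu+\varsigma\beta/4$ and go to Step 2.

**Step 4** *(Reshaping).* For each $i$ put $\varrho_i:=R_i(u,v)/(|u_i|+|v_i|)$, with $0/0:=0$, and

$$a_i:=1-\theta_i+\varrho_i\,\mathrm{sgn}(u_i),\quad b_i:=\theta_i+\varrho_i\,\mathrm{sgn}(v_i),\quad D_i:=\frac{a_is_i}{b_ix_i},\quad \tau_i:=\log D_i .$$

Find $i\ne j$ with

$$\log|K_{ij}(D)|+g_i(\tau_i)-g_j(\tau_j)>\log h+2. \tag{3.3}$$

With $k:=\lfloor\tau_i\rfloor$, replace $g_i$ by the shape

$$t\mapsto\min\{g_i(t),\ g_i(k)-1+(t-k)^+\}. \tag{3.4}$$

**Step 5** *(Updating $h$).* If now $g_i(0)<-nL$, double $h$ and reset all shapes to $t^+$. In either case, go to Step 1.

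**Remark 1.** A pass raises $\mu$ on an artificial problem until the constant term is negligible, switches to the true $q$, and then lowers $\mu$. The radius $\Delta$ never changes. A rejected step is used to modify one smoothing curve instead.

## 4. Global Convergence and Complexity

We first show that reshaping never moves past a valid family of shapes.

**Lemma 4.1.** *Throughout the algorithm, $h\le2\eta(M)\le2e^L$. In every pass, $-nL\le g_i(0)\le0$ for all $i$.*

*Proof.* The second claim is enforced by Step 5. For the first, it suffices to show that no guess $h>\eta(M)$ is doubled. Take $g_i^*$ from Lemma 2.2(iii). We claim that $g_i\ge g_i^*$ for all $i$ as long as this guess is used.

The claim holds initially, since $g_i^*(t)\le g_i^*(0)+t^+\le t^+$. Suppose it holds before a reshaping. Subtracting (1.4) for $g^*$ from (3.3) gives

$$(g_i-g_i^*)(\tau_i)>2+(g_j-g_j^*)(\tau_j)\ge2 .$$

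As $g_i-g_i^*$ is 1-Lipschitz, $g_i^*(k)<g_i(k)-1$. Thus $g_i^*(t)\le g_i(k)-1+(t-k)^+$ for all $t$, and (3.4) preserves the claim. In particular $g_i(0)\ge-nL$, so $h$ is not doubled. □

**Lemma 4.2.** *On each entry to Step 2,*

$$x,s>0,\qquad \|r\|\le\beta,\qquad |t_i|\le28nL^2,\qquad |\log x_i-\nu|\le29nL^2. \tag{4.1}$$

*If the algorithm stops, it returns the solution of (1.1).*

*Proof.* By Lemma 4.1, $|f_i(0)|\le nL+1/2$, and both values of $\bar q$ have norm at most $e^{3nL}$. So Lemma 2.3 applies with $\alpha=2nL$ and $Q=3nL$ whenever $\|r\|\le1$. Since $\nu\ge-5nL$, the last two bounds in (4.1) follow from the first two.

We prove the first two by induction. A pass starts with $s=x>0$ and $r=0$. An accepted step keeps $x$ and $s$ positive, and the new residual is

$$r+(1-\theta)u+\theta v+R(u,v)=R(u,v)-y .$$

Its norm is at most $\beta/4$.

At $\nu=20nL^2$, Lemma 2.3 gives $\log s_i\ge7nL^2$. Step 3.2 changes $s_i$ by at most $2e^{3nL}$, so the relative change is at most $2e^{-6nL^2}$. This is at most $\beta/8$, because $h\le2e^L$ and $L\ge5$ give

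$$\log(16/\beta)\le22+9L\le6nL^2 .$$

Hence $s$ stays positive and $r$ changes by at most $\beta/4$. Step 3.3 changes $r$ by a further $\beta/4$, which completes the induction.

The last statement follows from Lemma 2.3(ii), since $-5nL\le-\alpha-3L$. □

**Lemma 4.3.** *The loop in Step 2 ends after $O(nL^2)$ iterations.*

*Proof.* All iterations use the same matrix $K$ in (2.8). Put $H:=I+|K|$. Since $\delta\le a_i,b_i\le1$, the solution of (2.7) satisfies

$$|u|+|v|\le2\delta^{-2}X^{-1}HX|w| .$$

Let $y^0=0,y^1,\dots$ be the successive values of $y$. By linearity, (3.2) and $8\Delta\delta^{-2}\le1/(12n)$,

$$|y^{m+1}-y^m|\le(12n)^{-m}X^{-1}H^mX|y^1| .$$

An entry of $H^m$ is a sum over at most $n^m$ walks. Each walk splits into a simple path and simple cycles, including loops. By Lemma 2.2(i), the path has weight at most $e^{nL}$, and a cycle of length $k$ has weight at most $6^k$. So the entries of $H^m$ are at most $e^{nL}(6n)^m$.

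Using (4.1) and $\|y^1\|\le8\Delta^2\le1$, we obtain

$$\|y^{m+1}-y^m\|\le2^{-m}\,n\,e^{nL+58nL^2}.$$

This is at most $\beta/4$ for some $m=O(nL^2)$. □

The next lemma turns a rejected step into a violated instance of (1.4).

**Lemma 4.4.** *Whenever Step 4 is reached, $D$ is positive and some pair satisfies (3.3).*

*Proof.* By (3.2), $|\varrho_i|\le4\Delta\le\delta/2$. Therefore

$$\frac1{4L}\le a_i,b_i\le1,\qquad |\tau_i-t_i|\le\log(4L). \tag{4.2}$$

By the choice of $\varrho$, we have $au+bv=(1-\theta)u+\theta v+R(u,v)$. So $(u,v)$ solves (2.7) with these $a,b$ and with $w=r+y-R(u,v)$. Note that $\|w\|\le2\beta$.

Suppose that no pair satisfies (3.3), and let $i\ne j$. The integral in (3.1) differs from $g_i(t)$ by at most $1/2$. Take the negation of (3.3) with weight $1-2\delta$, and add (2.5) for the shapes $t/2$ with weight $2\delta$. This gives

$$\log|K_{ij}(D)|+f_i(\tau_i)-f_j(\tau_j)\le(1-2\delta)(\log h+3)+2\delta L\le\log h+4 .$$

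By (2.6) and (4.2),

$$\log(x_j/x_i)=r_j-r_i+f_i(t_i)-f_j(t_j)\le1+2\log(4L)+f_i(\tau_i)-f_j(\tau_j).$$

Adding the two inequalities yields

$$|K_{ij}(D)|\,x_j/x_i\le16e^5hL^2\le2400\,hL^2 .$$

This bound also holds for $i=j$. Now (2.8) and (4.2) give

$$\|u\|\le19200\,nhL^3\beta,\qquad \|v\|\le4L(2\beta+\|u\|)\le80000\,nhL^4\beta .$$

Both are less than $\Delta=250000\,nhL^4\beta$. The step would then have been accepted, a contradiction. □

We can now prove the main result.

**Theorem 4.1.** *Let $M$ be an integer P-matrix and $q$ an integer vector. Algorithm 3.1 returns the solution of LCP$(M,q)$ after*

$$O\big(n^6L^{12}\,\eta(M)\big)$$

*trial steps. Each trial step needs at most two matrix inversions, together with $O(nL^2)$ matrix-vector products and evaluations of $R$.*

*Proof.* By Lemmas 4.2–4.4, the algorithm is well defined, each trial step has the stated cost, and any output is correct.

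Fix a guess $h$. A pass contains $O(nL^2/\beta)=O(n^3L^8h)$ trial steps, and it ends with the solution or with a reshaping.

By (4.1) and (4.2), each reshaping uses a pair $(i,k)$ with $|k|\le30nL^2$. The value $g_i(k)$ starts at $k^+$, never increases, and drops by $1$ whenever this pair is used. In every pass it is at least $g_i(0)-k^-\ge-nL-k^-$. So the pair is used at most $nL+|k|+1$ times.

Summing over $i$ and $k$, there are $O(n^3L^4)$ passes with this guess, and hence $O(n^6L^{12}h)$ trial steps. The guesses are powers of two bounded by $2\eta(M)$, so their sum is at most $4\eta(M)$. □

**Theorem 4.2.** *Let $M$ be a sufficient integer matrix and $q$ an integer vector. One run of Algorithm 3.1 and one linear program suffice to solve LCP$(M,q)$ or to show that it has no solution. The number of operations is $\eta(M)\cdot\mathrm{poly}(L)$.*

*Proof.* Put $\epsilon_0=3^{-L}$ and apply Theorem 4.1 to $(3^LM+I,\,3^Lq)$. This instance has a P-matrix and size parameter $O(nL)$. By Lemma 2.1(i), its condition number is at most $\eta(M)$. We obtain a set $B$ whose basic solution solves LCP$(M+\epsilon_0I,q)$.

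For LCP$(M+\epsilon I,q)$, each component of the basic solution of $B$ has the form $\pi(\epsilon)/\det(M_{BB}+\epsilon I)$. Here $\pi$ is an integer polynomial whose coefficients have absolute sum at most $e^L$. On $(0,\epsilon_0]$, a nonzero such polynomial has the sign of its lowest nonzero coefficient. Thus the basic solution $x(\epsilon)$ of $B$ solves LCP$(M+\epsilon I,q)$ for all $\epsilon\in(0,\epsilon_0]$.

Suppose that (1.1) has a solution $x^*$, and put $z=x(\epsilon)-x^*$. Complementarity of the two solutions gives

$$z_i(Mz)_i\le-\epsilon z_i(z_i+x_i^*)\le\epsilon(x_i^*)^2/4 .$$

By (1.3), $z^T(z+x^*)\le\hat\kappa(M)\|x^*\|_2^2$. Hence $x(\epsilon)$ stays bounded as $\epsilon\downarrow0$, and each of its accumulation points satisfies

$$x\ge0,\qquad Mx+q\ge0,\qquad x_{\bar B}=0,\qquad (Mx+q)_B=0 .$$

Conversely, every solution of this linear system solves (1.1). One linear program therefore finishes the task. □

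Lemma 2.1 gives the following consequence.

**Corollary 4.1.** *For sufficient $M$ and integer data, the number of operations is at most $\mathrm{poly}(L)$ times the infimum of $h_p(E_1ME_2)$ over all $p$ and all positive diagonal $E_1,E_2$. For a P-matrix it is also at most $\mathrm{poly}(L)\min\{\chi(M),\chi(M^T)\}$.*

Thus, for a P-matrix, a polynomial bound on the same off-diagonal block of every principal pivot transform is enough. The other three blocks may be exponentially large.

**Remark 2.** The number $\eta(M)$ also limits what any choice of curves can achieve in terms of the size of Newton corrections. Let $f_i$ be any $C^1$ functions with slopes in $[\delta,1-\delta]$. Suppose that, for every $q$ and at every point of the path, (2.7) with $a=1-\theta$ and $b=\theta$ implies $\|u\|\le\Gamma\|w\|$. Then

$$\eta(M)\le\max\{1,\Gamma/\delta^2\}.$$

Indeed, the map $t\mapsto t+\log((1-f_i'(t))/f_i'(t))$ is continuous and moves points by at most $\log(1/\delta)$, so it is onto. Hence every $D$ occurs in (2.8) at a point with $x_i=e^{-f_i(t_i)}$, $s_i=x_ie^{t_i}$ and $q=s-Mx$. There $|K_{ij}(D)|x_j/x_i\le\Gamma$, which gives (1.4) with $g_i=f_i$.

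## 5. Convergence with a Fixed Exponent

We now identify the matrices that suit a given exponent. For $a>0$,

$$\lambda^{-1}\phi_{(p\lambda)^{1/p}\mu}(a,\lambda b)\to\mu^pa^{1-p}-b\qquad(\lambda\downarrow0),$$

and the first derivatives converge as well. So, when $Mx+q$ is given a small weight $\lambda$, the smoothing Newton step of [1] tends to the Newton step for

$$Mx+q=\mu^px^{1-p},\qquad x>0. \tag{5.1}$$

We analyze this limiting equation, which is (1.2) with $f(t)=t/p$. For linear programs and $p>2$, it defines the inverse barrier path of [11]. The proof below is an $\ell_p$ version of the classical argument for $p=2$; see [12].

Call $M$ *$\ell_p$-accretive* if

$$\sum_i|y_i|^{p-1}\mathrm{sgn}(y_i)(My)_i\ge0\qquad\text{for all }y\in R^n .$$

Such a matrix is $P_0$. For $p=2$ the condition is monotonicity.

**Lemma 5.1.** *If $M$ is $\ell_p$-accretive, then $h_p(M)=1$.*

*Proof.* Let $(M+D)y=D^{1/p'}w$. Multiply row $i$ by $|y_i|^{p-1}\mathrm{sgn}(y_i)$ and sum. Accretivity and Hölder's inequality give

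$$\|D^{1/p}y\|_p^p\le\|D^{1/p}y\|_p^{p-1}\|w\|_p .\qquad\square$$

For $x>0$, put $s=Mx+q$ and $\rho(x,\mu):=1-x^{p-1}s/\mu^p$.

**Theorem 5.1.** *Let $M$ be a $P_0$-matrix, $1<p<\infty$ and $h_p(M)\le h<\infty$. Put $\beta:=1/(2p'h^2)$ and $\xi:=\beta/(4n^{1/p})$.*

(i) *Suppose that $x>0$ and $\|\rho(x,\mu)\|_p\le\beta$. Then the Newton iterate $x^+$ for (5.1) is positive, and*

$$\|\rho(x^+,\mu^+)\|_p\le\tfrac67\beta\qquad\text{whenever}\quad1-\xi\le(\mu^+/\mu)^p\le(1-\xi)^{-1}.$$

*Hence $\lceil6pp'h^2n^{1/p}\rceil$ steps halve $\mu$. All iterates satisfy $x,s>0$ and $\min\{x_i,s_i\}\le2\mu$.*

(ii) *If $M$ is an integer P-matrix and $q$ is an integer vector, no starting point is needed. Given $p$ and $h$, the exact solution is found in $O\big((pp')^2h^2n^{1/p}(L+\log h)\big)$ Newton steps.*

*Proof.* (i) The Newton equation is $(M+D)d=\mu^px^{1-p}\rho$, where $D=(p-1)\mu^pX^{-p}$. So $z:=(p-1)d/x$ satisfies

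$$z=D^{1/p}(M+D)^{-1}D^{1/p'}\rho,\qquad \|z\|_p\le h\beta\le\frac1{2p'} .$$

In particular $|z_i|\le1/2$ and $|d_i|\le x_i/2$. Moreover $s+Md=\mu^px^{1-p}(1-z)$, and therefore

$$\rho_i(x^+,\mu)=1-\Big(1+\frac{z_i}{p-1}\Big)^{p-1}(1-z_i).$$

Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, this number lies in $[0,p'z_i^2]$. Thus

$$\|\rho(x^+,\mu)\|_p\le p'h^2\beta^2=\beta/2 .$$

Multiplying $\mu^p$ by $c$ replaces $\rho$ by $(\rho+c-1)/c$. As $\xi n^{1/p}=\beta/4$ and $\xi\le1/8$, the new norm is at most $(3\beta/4)/(7/8)=6\beta/7$. The remaining claims follow from $p\log2/\xi\le6pp'h^2n^{1/p}$ and $|\rho_i|\le1/2$.

(ii) Start from $x=(1,\dots,1)^T$ and $\mu=1$, with $\bar q=x-Mx$ in place of $q$. Lemma 2.3 applies to all iterates, with $f_i(t)=t/p$, $\delta=1/(pp')$, $\alpha=1$ and $Q=L$. For $\nu=\log\mu\ge L$ it gives

$$\log s_i\ge\nu-1-pp'(2+2L).$$

Replacing $\bar q$ by $q$ changes $\rho_i$ by at most $4e^L/s_i$. After raising $\nu$ to a value of order $pp'L+\log(n/\beta)$, this change has $p$-norm at most $\beta/7$. Make the replacement, lower $\nu$ to $-1-3L$, and apply Lemma 2.3(ii). By (i), each unit of $\nu$ costs $O(pp'h^2n^{1/p})$ steps. □

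## 6. Examples

**Example 1.** *Accretive matrices.* Let $M$ have a nonnegative diagonal and be diagonally dominant by rows and by columns. Young's inequality $|y_i|^{p-1}|y_j|\le|y_i|^p/p'+|y_j|^p/p$ shows that $M$ is $\ell_p$-accretive for every $p$. The tridiagonal matrix in [1, Example 1] is of this kind.

For such matrices and large $n$, the bound in Theorem 5.1(i) falls from $O(\sqrt n)$ at $p=2$ to $O(\log n)$ at $p=\log n$. This agrees in direction with the observation in [1]. For symmetric M-matrices, compare the $\tilde O(n^{1/3})$ bound of [13], and the polylogarithmic bound of [14] for the related scaling problem.

Accretivity for $p>2$ does not require dominance. Let $M$ be the Toeplitz matrix with the fourth-order stencil $(1,-16,30,-16,1)$. For $n\ge10$ it is not an H-matrix, since the entries of its symmetric comparison matrix sum to $36-4n<0$. Write $a^{[k]}=|a|^k\mathrm{sgn}(a)$ and

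$$\mathcal E(a,b)=(a-b)(a^{[p-1]}-b^{[p-1]}).$$

We have the Stroock–Varopoulos bounds

$$\frac4{pp'}(a^{[p/2]}-b^{[p/2]})^2\le\mathcal E(a,b)\le2(a^{[p/2]}-b^{[p/2]})^2 .$$

The left one is the Cauchy–Schwarz inequality for $\int_b^a|t|^{p/2-1}dt$. The right one follows by expanding, separately for equal and opposite signs. Hence $\mathcal E(a,c)\le pp'(\mathcal E(a,b)+\mathcal E(b,c))$. Extending $y$ by zero, we get

$$\sum_iy_i^{[p-1]}(My)_i=\sum_i\big(16\,\mathcal E(y_i,y_{i+1})-\mathcal E(y_i,y_{i+2})\big)\ge(16-2pp')\sum_i\mathcal E(y_i,y_{i+1}).$$

So $M$ is $\ell_6$-accretive, and $O(n^{1/6})$ steps halve $\mu$.

**Example 2.** *Bounded $\eta$ and exponential optimized handicap.* Let $A\in R^{m\times m}$ be strictly diagonally dominant by rows, with positive diagonal. Let $W\ge0$ be diagonal, and let $C=I-\gamma P$ with $\|P\|\le1$ and $0\le\gamma<1$. Put

$$M=\begin{pmatrix}A+WC&-W\\-C&I\end{pmatrix}. \tag{6.1}$$

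By a Schur complement, each principal minor of $M$ is a principal minor of $A+WTC$ for some diagonal $T$ with entries in $\{0,1\}$. That matrix is strictly dominant with positive diagonal. Hence $M$ is a P-matrix.

Write $D=\mathrm{diag}(D',D'')$ and $T=D''(I+D'')^{-1}$. The relation $(y,z)=K(D)(\bar y,\bar z)$ reads

$$Ay+WT(Cy-\bar z)+D'(y-\bar y)=0,\qquad z=(I-T)Cy+T\bar z. \tag{6.2}$$

Let $\|\bar y\|,\|\bar z\|\le1$. If $|y_i|=\|y\|>1/(1-\gamma)$, then the $i$th component of the left side of the first equation has the sign of $y_i$, which is impossible. Thus $\|y\|\le1/(1-\gamma)$ and $\|z\|\le2/(1-\gamma)$. Taking $g_i=0$ gives

$$\eta(M)\le\frac2{1-\gamma},$$

whatever the size and conditioning of $A$ and $W$.

Now take $m\ge2$, $A=\sigma I$ with $0<\sigma\le1$, $W=I$, $\gamma=1/2$, and the cyclic shift $(Py)_i=y_{i+1}$. Fix $i$, let $j=i+1$ modulo $m$, and choose $D_i'=1$ and $D_j'=\sigma$. Let $T_i\to1$ and $T_k\to0$ for $k\ne i$. By (6.2), $K_{ij}\to1/(4(2+\sigma))\ge1/12$. Therefore

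$$\sup_D|K_{ij}(D)|(D_i/D_j)^{1/p}\ge\sigma^{-1/p}/12 .$$

By (2.3), scaling rows and columns multiplies this supremum by a factor of the form $\omega_i/\omega_j$. These factors have product $1$ around the cycle, so one of them is at least $1$. Consequently

$$h_p(E_1ME_2)\ge\sigma^{-1/p}/12\qquad\text{for all }p,E_1,E_2 .$$

For $\sigma=2^{-m}$ the input length is polynomial in $m$, and (2.1) gives

$$\eta(M)\le4,\qquad 1+\hat\kappa^*(M)\ge2^m/144 .$$

Finally, let $\tilde M=\mathrm{diag}(M,M^T)$. Lemma 2.1(i) gives $\eta(\tilde M)\le4$. Since $h_p(M^T)=h_{p'}(M)$,

$$h_p(E_1\tilde ME_2)\ge2^{m/2}/12\qquad\text{for all }p,E_1,E_2 .$$

For $\tilde M$, the bounds of [3–5] and of Theorem 5.1 are thus exponential for every exponent and every scaling, while that of Theorem 4.1 is polynomial. This compares the bounds; we do not claim that these instances are hard for every other method.

**Example 3.** *Large $\eta$.* In (6.1) take $m=2$, $A=\sigma I$ with $0<\sigma\le1$, $W=I$, the cyclic shift $P$, and now $\gamma=1$. This is still a P-matrix. Solving (6.2) gives the following values, where $0$ and $\infty$ stand for limits.

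| Diagonal of $D$ | Entry |
|---|---|
| $(1,\sigma,\infty,0)$ | $K_{12}\ge1/6$ |
| $(\sigma,1,0,\infty)$ | $K_{21}\ge1/6$ |
| $(\sigma,0,1,\infty)$ | $K_{13}\ge1/(5\sigma)$ |
| $(1,\infty,1,0)$ | $K_{31}\ge1/5$ |

Multiplying the four instances of (1.4) gives

$$900\,\sigma h^4\ge\exp\big(g_2(0)-g_2(\log\sigma)\big)\ge1 .$$

Hence $\eta(M)\ge(900\sigma)^{-1/4}$.

## 7. Conclusions

The exponent of the generalized Fischer-Burmeister function corresponds to a geometry: the limiting path of exponent $p$ suits matrices that are accretive in $\ell_p$. When the exponent may vary with the coordinate and along the curve, a nearly best choice in the sense of (1.4) can be learned from rejected trust region steps. For sufficient LCPs with integer data, this gives a polynomial bound on the number of real operations whenever $\eta$ is polynomially bounded. That condition is strictly weaker than a polynomial bound on the optimized handicap.

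Three questions remain. The polynomial in Theorem 4.1 should be reduced, perhaps by avoiding the restarts. The method should be extended to nonlinear problems. Finally, Example 3 and Remark 2 suggest studying smoothing equations that couple several coordinates.
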